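# Distributed Subgradient Methods at the Optimal Rate over Every Stationary Ergodic Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— A group of agents seeks to minimize a sum of privately known convex functions by averaging over a random network. Lobel and Ozdaglar proved that the distributed subgradient method does so when the weight matrices are doubly stochastic, independent and identically distributed. We assume only that the matrices are column stochastic, stationary and ergodic, with positive diagonals and a strongly connected mean graph. No mixing condition is imposed, and outages may be as heavy-tailed as stationarity permits. We give a corrected subgradient method, which needs no identifiers and no parameters of the network or the problem, and show that the error of every agent is $O(1/\sqrt{k})$ with probability one. This order is optimal even for centralized methods. We also show that a correction is necessary. We determine exactly which nonincreasing stepsizes make the original method converge on all doubly stochastic networks of this class, and prove that the best rate it can guarantee there is $1/\log k$.**

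## I. Introduction

Estimation and resource allocation tasks in networks often reduce to minimizing a sum $\sum_{i=1}^n f_i(x)$ whose terms are held by different agents. The links between the agents fail at random, and the failures tend to persist. An obstruction or a depleted battery can split a network for a long time. It is therefore natural to ask for methods whose guarantees do not depend on how quickly the network forgets its past.

Lobel and Ozdaglar [1] analyzed the method in which each agent averages with its neighbors and steps along a local subgradient. Their main result (Theorem 1 of [1]) assumes independent and identically distributed (i.i.d.) doubly stochastic weights and nonincreasing, nonsummable, square summable stepsizes. It states that the cost of each agent's time-averaged estimate converges to the optimal value in expectation, and that its limit inferior is almost surely optimal. They propose dependent networks, and weights that are not doubly stochastic, as directions for further work.

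This paper makes both extensions and obtains the optimal rate. In our method, each agent stores an affine lower bound on its cost. It takes a step only when the cost exceeds this bound by more than a tolerance, which rises over time. Theorem 1 gives an almost sure $O(1/\sqrt k)$ error on every connected stationary ergodic network. Theorem 2 gives a finite-time bound for arbitrary networks that depends on how often information spreads, but not on where the outages fall. Theorem 3 treats the unmodified method of [1]. It converges on all connected stationary ergodic doubly stochastic networks if and only if $k^2\alpha(k)^2=O(\sum_{t\le k}\alpha(t))$, and no nonincreasing stepsize guarantees an error $o(1/\log k)$.

Earlier extensions of [1] retain a quantitative connectivity condition. For i.i.d. networks, almost sure convergence is proved in [2], and Duchi *et al.* [3] obtain the rate $1/\sqrt k$ up to logarithms. Yi and Li [4] allow finite Markov switching. Aghajan and Touri [5] allow general dependence, but require connectivity in conditional expectation over windows of fixed length, whatever the past. This forces the averaging error to decay geometrically in expectation. Column stochastic weights are treated under bounded communication intervals in [6], [7], and under a similar condition on the link probabilities in [8]. Optimal rates are known for uniformly contracting time-varying networks [9] and, for the last iterate, for fixed networks [10]. For consensus alone, stationarity and ergodicity are known to be enough [11], [12]. We know of no earlier rate for nonsmooth convex optimization by local averaging in that generality.

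Several of our ingredients are borrowed. The weights $s_i$ below are those of push-sum [13], the steplength is of Polyak type [14], and the aggregated lower bounds come from bundle methods [15]. The closest algorithm is Pang's distributed Dykstra method [16], [17], which he also extended to directed networks. With zero tolerance, our local step is essentially his, and he likewise uses a monotone dual objective. For nonsmooth costs, he proves a rate $O(k^{-1/3})$ for the dual of a regularized problem under bounded communication intervals. Wu and Lu [18] use dual monotonicity to obtain asymptotic convergence with unbounded intervals, for strongly convex costs and exact local minimization. Moving levels yield finite termination in convex feasibility problems [19], and moving comparison points appear in last-iterate analyses [20]. The new element here is a potential that is monotone on every network and convex in the tolerance. Its convexity forces all subgradient steps to stop after a number of iterations of the optimal order, and later outages are then harmless.

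Section II describes the model and the two methods. Sections III and IV collect the facts needed about the network and about products of random matrices. Section V analyzes the corrected method along a fixed sample path. Section VI proves the theorems, and Section VII concludes.

*Basic Notation and Notions:* We write $x'y$ for the scalar product, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[a]_+=\max\{a,0\}$. A nonnegative matrix is *column stochastic* if its columns sum to one, and *doubly stochastic* if its rows do as well. The $n\times n$ matrix with all entries $1/n$ is denoted by $J$. Logarithms are natural, and $\Lambda=4+\log n$.

## II. The Model

There are $n\ge2$ agents. Agent $i$ can evaluate a convex function $f_i:\mathbb R^m\to\mathbb R$ and one of its subgradients, selected measurably. We assume that $f=\sum_i f_i$ attains its minimum $f^*$ at a point $x^*$, and let $R>0$ be any number with $\|x^*\|\le R$.

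**Assumption 1** (Bounded Subgradients). *There is $L>0$ such that all subgradients of all $f_i$ have norm at most $L$.*

### A. Model of Communication

At time $k$, agent $i$ gives weight $a_{ij}(k)$ to the message of agent $j$. Let $A(k)=[a_{ij}(k)]$.

**Assumption 2** (Weights). *The sequence $\{A(k)\}_{k\ge0}$ is stationary and ergodic. Each $A(k)$ is column stochastic with positive diagonal entries.*

**Assumption 3** (Connectivity). *The graph with edges $\{(j,i):E[a_{ij}(0)]>0\}$ is strongly connected.*

The networks in Theorem 1 of [1] satisfy both assumptions. Assumption 3 is necessary for any method, since otherwise some agent almost surely never receives information from some other agent.

### B. The Classical Method

For doubly stochastic weights, the method of [1] is
$$x_i(k+1)=\sum_j a_{ij}(k)x_j(k)-\alpha(k)d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)).\tag{1}$$
Its output is $\tilde x_i(k)=S(k)^{-1}\sum_{t=0}^k\alpha(t)x_i(t)$, where $S(k)=\sum_{t=0}^k\alpha(t)$.

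### C. The Corrected Method

A *run* is specified by a length $T$, a scalar $w>0$, and tolerances $0\le\theta(0)\le\dots\le\theta(T)$. Within a run, time is counted from its start. Agent $i$ keeps an estimate $x_i(k)$, a weight $s_i(k)$, and an affine function $\ell_i^k$ with gradient $v_i(k)$. It picks $v_i(0)\in\partial f_i(0)$ and sets
$$\ell_i^0(u)=f_i(0)+v_i(0)'u,\qquad x_i(0)=-wv_i(0),\qquad s_i(0)=1.$$

At time $k<T$, it computes $d_i\in\partial f_i(x_i)$ and the linearization $c_i(u)=f_i(x_i)+d_i'(u-x_i)$. Here and below, an omitted time index is $k$. The local step is
$$e_i=[f_i(x_i)-\ell_i^k(x_i)-\theta(k)]_+,\qquad \beta_i=\min\Big\{\frac{e_i}{\|d_i-v_i\|^2},\frac{w}{s_i}\Big\},\tag{2}$$
$$z_i=x_i-\beta_i(d_i-v_i),\qquad \ell_i^{k+1}=\ell_i^k+\frac{s_i\beta_i}{w}(c_i-\ell_i^k),\tag{3}$$
with the conventions $0/0=0$ and $e/0=\infty$ for $e>0$. The averaging step is
$$s_i(k+1)=\sum_j a_{ij}s_j,\qquad x_i(k+1)=\frac{\sum_j a_{ij}s_jz_j}{s_i(k+1)}.\tag{4}$$
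An iteration uses one function value, one subgradient, and a message consisting of one vector and one scalar. For doubly stochastic weights, $s_i\equiv1$ and the scalar is not needed.

The *corrected method* consists of consecutive runs. For $T=1,2,4,\dots$, a run of length $T$ occupies the times $T,\dots,2T-1$ and uses
$$w=\sqrt T,\qquad \theta(k)=\frac{T^{3/2}}{(T+1-k)^2}.\tag{5}$$
For $2T\le k<4T$, the output $\hat x_i(k)$ is agent $i$'s final estimate in that run.

## III. Network Communication Preliminaries

We first single out the times at which every agent has recently heard from every other. Let $\Phi(t,r)=A(t-1)\cdots A(r)$ for $t>r$, and $\Phi(r,r)=I$. Fix an integer $B\ge1$ and $\sigma\in(0,1]$, and put $b=B/\sigma$. A time $t\ge B$ is *good* if all entries of $\Phi(t,t-B)$ are at least $\sigma/n$. A set of times is *separated* if any two of them differ by at least $B+1$.

**Lemma 1.** *Let Assumptions 2 and 3 hold. There are $B$, $\sigma$ and $p>0$, depending only on the law of the network, such that each $t\ge B$ is good with probability $p$, and almost surely*
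$$\lim_{T\to\infty}\frac1T\,\#\{t\le T: t\text{ is good}\}=p.\tag{6}$$

*Proof.* By the ergodic theorem, almost surely every edge $(j,i)$ of the mean graph has $a_{ij}(k)>0$ for infinitely many $k$. Since the diagonals are positive, a positive entry of $\Phi(t,0)$ stays positive as $t$ grows. Following paths in the mean graph, we find that almost surely $\Phi(t,0)$ is entrywise positive for some $t$. Hence there are deterministic $B$ and $\sigma$ for which the time $B$ is good with probability $p>0$. Stationarity and the ergodic theorem give the remaining claims. ∎

## IV. Products of Random Matrices

The analysis in [1] rests on geometric decay of the expected distance between $\Phi(t,r)$ and $J$. This fails in our model, and the quantity
$$Y(r)=\sum_{t\ge r}\|\Phi(t,r)-J\|$$
can have infinite mean. The next lemma is a substitute. It is needed only for the classical method.

**Lemma 2.** *Let Assumptions 2 and 3 hold with doubly stochastic weights. Then $\sum_{r\ge0}Y(r)/(r+1)^2<\infty$ almost surely.*

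*Proof.* For $r\le q\le t$ we have $\Phi(t,r)-J=(\Phi(t,q)-J)(\Phi(q,r)-J)$, and both factors have norm at most one. If $t$ is good, then $\Phi(t,t-B)=\sigma J+(1-\sigma)\Psi$ with $\Psi$ doubly stochastic, so $\|\Phi(t,t-B)-J\|\le1-\sigma$. By (6), each $Y(r)$ is therefore almost surely finite. The sequence $\{Y(r)\}$ is stationary and ergodic, and
$$1\le Y(r)\le1+Y(r+1).$$

Choose $c$ with $P(Y(0)\le c)>0$, and call $r$ *marked* if $Y(r)\le c$. Almost surely there are infinitely many marked times. Let $W(r)$ be the distance from $r$ to the next marked time if $r$ is marked, and zero otherwise. These variables are identically distributed, and $E[W(0)]\le1$ by Kac's lemma on return times. Hence
$$\sum_r P(W(r)>r+1)\le 1,\qquad \sum_r\frac{E[W(r)^2\mathbf 1\{W(r)\le r+1\}]}{(r+1)^2}\le2.$$
With the Borel–Cantelli lemma, these bounds give $\sum_r W(r)^2/(r+1)^2<\infty$ almost surely.

If $r$ is marked and $r\le q<r+W(r)$, then $Y(q)\le c+W(r)$. These indices $q$ contribute at most $(c+1)W(r)^2/(r+1)^2$ to the series in the statement. Only finitely many indices precede the first marked time, so the series converges. ∎

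## V. Analysis of the Corrected Subgradient Method

This section is deterministic. We consider one run under Assumption 1, with arbitrary column stochastic matrices having positive diagonals.

Since $0\le s_i\beta_i/w\le1$, each $\ell_i^k$ is a convex combination of linearizations of $f_i$. Thus $h_i^k=f_i-\ell_i^k$ is nonnegative, convex and $2L$-Lipschitz. The weights $s_i$ are positive and sum to $n$. Steps (3) and (4) preserve $\sum_i(s_ix_i+wv_i)$, which is initially zero, so
$$y(k):=\frac1n\sum_i s_i(k)x_i(k)=-\frac wn\sum_i v_i(k).\tag{7}$$

Our potential is built from
$$U_k(u,\theta)=2w\sum_i[h_i^k(u)-\theta]_++\sum_i s_i(k)\|x_i(k)-u\|^2.$$
Put $F_k(\theta)=\min_uU_k(u,\theta)$ and $V(k)=F_k(\theta(k))$. The function $F_k$ is nonincreasing. It is also convex, because $U_k$ is jointly convex in $(u,\theta)$. Moreover,
$$V(0)\le U_0(0,\theta(0))\le nw^2L^2.\tag{8}$$

The first lemma shows that the potential never increases, whatever the network does.

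**Lemma 3.** *Let $D(k)=\sum_js_j\beta_je_j+\sum_{i,j}a_{ij}s_j\|z_j-x_i(k+1)\|^2$. For all $u$ and all $k<T$,*
$$U_{k+1}(u,\theta(k))\le U_k(u,\theta(k))-D(k).$$
*Consequently, $V(k+1)\le F_{k+1}(\theta(k))\le V(k)-D(k)$.*

*Proof.* The local step changes nothing at an agent with $e_i=0$. Consider an agent with $e_i>0$ and drop its index. Write $\theta=\theta(k)$, $h=h^k(u)$ and $q=f_i(u)-c(u)\ge0$. Then $h^{k+1}(u)=(1-\tau)h+\tau q$ with $\tau=s\beta/w$. By convexity of $[\cdot]_+$,
$$2w\big([h^{k+1}(u)-\theta]_+-[h-\theta]_+\big)\le2s\beta\big([q-\theta]_+-[h-\theta]_+\big)\le2s\beta(q-h+\theta).$$
The affine function $c-\ell^k$ has gradient $d-v$. It equals $e+\theta$ at $x$ and $h-q$ at $u$. Hence $(d-v)'(x-u)=e+\theta-h+q$. Using $\beta\|d-v\|^2\le e$, we get
$$s\|z-u\|^2-s\|x-u\|^2\le-2s\beta(e+\theta-h+q)+s\beta e.$$
The right sides of the two displays add up to $-s\beta e$.

For the averaging step, (4) gives, for each $i$,
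$$s_i(k+1)\|x_i(k+1)-u\|^2=\sum_ja_{ij}s_j\big(\|z_j-u\|^2-\|z_j-x_i(k+1)\|^2\big).$$
Summing over $i$ and using $\sum_ia_{ij}=1$ completes the proof. ∎

Next we show that a small decrease around a good time yields a point at which all the lower bounds are accurate almost to within the tolerance.

**Lemma 4.** *Let $t\le T-1$ be good, and put $G=V(t-B)-V(t+1)$. Then $s_i(t)\ge\sigma$ for all $i$. Moreover, there is a nonnegative vector $r$ with $\|r\|\le5L\sqrt{bG}$ such that, for all $\rho\ge0$,*
$$F_t(\theta(t)+\rho)\le4nbG+2w\sum_i[r_i-\rho]_+.$$

*Proof.* The first claim follows from $s(t)=\Phi(t,t-B)s(t-B)$ and $\sum_js_j=n$. By Lemma 3, $\sum_{k=t-B}^tD(k)\le G$.

Let $Z_{t-B},\dots,Z_t$ be an auxiliary Markov chain with initial law $s(t-B)/n$ and $P(Z_{k+1}=i\mid Z_k=j)=a_{ij}(k)$. Then $Z_k$ has law $s(k)/n$. Since $\|z_j-x_j\|^2\le\beta_je_j$,
$$E\|x_{Z_k}(k)-z_{Z_k}(k)\|^2+E\|z_{Z_k}(k)-x_{Z_{k+1}}(k+1)\|^2\le D(k)/n.$$
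The Cauchy–Schwarz inequality, applied to these $2B$ increments, gives
$$\sum_{i,j}[\Phi(t,t-B)]_{ij}\,s_j(t-B)\,\|x_i(t)-x_j(t-B)\|^2\le2BG.$$
We bound the entries of $\Phi$ below by $\sigma/n$ and apply Jensen's inequality in $j$. With $\bar y=y(t-B)$, this yields
$$\sum_i\|x_i(t)-\bar y\|^2\le2bG.\tag{9}$$

Let $D_i=s_i(t)\beta_i(t)e_i(t)$, so that $\sum_iD_i\le G$. By (2),
$$D_i\ge\min\Big\{\frac{\sigma e_i(t)^2}{4L^2},\,we_i(t)\Big\},\qquad\text{and so}\qquad e_i(t)\le2L\sqrt{D_i/\sigma}+D_i/w.$$
Define $r_i=2L\sqrt{D_i/\sigma}+2L\|x_i(t)-\bar y\|$. Then $\|r\|\le(2+2\sqrt2)L\sqrt{bG}$, and $h_i^t(\bar y)\le\theta(t)+r_i+D_i/w$. Using (9) and $s_i(t)\le n$, we conclude that
$$U_t(\bar y,\theta(t)+\rho)\le2w\sum_i[r_i-\rho]_++2G+2nbG.\qquad∎$$

The next two lemmas use the growth of the tolerance. Fix $\eta>0$, and call a good time $t\le T-1$ *productive* if $\theta(t)-\theta(t-1)\ge\eta$. Define
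$$Q=L\sqrt{\frac{bw}{\eta}},\qquad\psi(\zeta)=\min\{\zeta^{3/2},\zeta,\sqrt{n\zeta}\},\qquad H(g)=5nbg+10Qw\eta\,\psi\Big(\frac g{w\eta}\Big).$$

**Lemma 5.** *If $t$ is productive and $G=V(t-B)-V(t+1)$, then $V(t-B)\le H(G)$.*

*Proof.* By Lemma 3, $F_t(\theta(t-1))\le V(t-B)$ and $F_t(\theta(t))\ge V(t+1)$. The chord of $F_t$ over $[\theta(t-1),\theta(t)]$ thus has slope at least $-G/\eta$. Since $F_t$ is convex,
$$V(t)\le F_t(\theta(t)+\rho)+\rho G/\eta\qquad\text{for all }\rho\ge0.$$
Put $\zeta=G/(w\eta)$. Lemma 4 and the inequality $V(t-B)\le V(t)+G$ give
$$V(t-B)\le5nbG+w\Big(2\sum_i[r_i-\rho]_++\rho\zeta\Big).$$

If $G=0$, then $r=0$ and we are done. Otherwise let $N=5L\sqrt{bG}=5Q\eta\sqrt\zeta$, so that $\|r\|\le N$. We bound the expression in parentheses in three ways.

- For $\rho=N$, it equals $N\zeta$.
- For $\rho=N/\sqrt\zeta$, it is at most $\frac32N\sqrt\zeta$, because $[r_i-\rho]_+\le r_i^2/(4\rho)$.
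- For $\rho=0$, it is at most $2N\sqrt n$.

The smallest of these is at most $2N\min\{\zeta,\sqrt\zeta,\sqrt n\}=10Q\eta\,\psi(\zeta)$. ∎

**Lemma 6** (Termination). *Let $t$ be productive, and suppose that $V(t-B)\le V_*:=w\eta/(1+4Q)^2$. Then $e_i(k)=0$ for all $i$ and $t\le k<T$, and*
$$f(x_i(T))-f^*\le2n\theta(t)+\frac{nR^2}{4w}\qquad\text{for all }i.$$

*Proof.* Let $u$ minimize $U_t(\cdot,\theta(t-1))$. By Lemma 3, the minimum is at most $V_*$. Since $s_i(t)\ge\sigma\ge1/b$, for all $i$ we have
$$h_i^t(u)\le\theta(t-1)+\frac\eta2,\qquad\|x_i(t)-u\|\le\sqrt{bV_*}=\frac{Q\eta}{L(1+4Q)}\le\frac\eta{4L}.$$
Let $K$ be the closed ball of radius $\eta/(4L)$ about $u$. It contains every $x_i(t)$. On $K$, every $h_i^t$ is at most $\theta(t-1)+\eta\le\theta(t)$. The tolerances do not decrease, and (4) forms convex combinations. By induction on $k\ge t$, all $e_i(k)$ vanish, the functions $\ell_i^k$ stay fixed, and all estimates stay in $K$.

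The point $y=y(t)$ also lies in $K$. Using $\ell_i^t(x^*)\le f_i(x^*)$ and (7),
$$f(y)-n\theta(t)\le\sum_i\ell_i^t(y)\le f^*+\frac nw\,y'(x^*-y)\le f^*+\frac{nR^2}{4w}.$$
Finally, $f$ is $nL$-Lipschitz and $K$ has diameter $\eta/(2L)$. Thus $f(x_i(T))\le f(y)+n\eta/2$, and $\eta\le\theta(t)$. ∎

Combining the last two lemmas bounds the number of productive times that can occur before termination.

**Proposition 1.** *Suppose that a run has separated productive times $t_1<\dots<t_M$, where*
$$M>1+10\Lambda Q+10nb\log\big(n(1+4Q)^4\big).\tag{10}$$
*Then $f(x_i(T))-f^*\le2n\theta(t_M)+nR^2/(4w)$ for all $i$.*

*Proof.* Put $V_j=V(t_j-B)$. By Lemma 6, it suffices to show that $V_M\le V_*$. Suppose not. The function $H$ is a continuous, piecewise smooth, increasing bijection of $[0,\infty)$. The numbers $g_j=H^{-1}(V_j)$ are therefore positive and nonincreasing.

For $j<M$ we have $t_{j+1}-B\ge t_j+1$, so Lemmas 3 and 5 give $V_j-V_{j+1}\ge g_j$. Hence
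$$1\le\frac{H(g_j)-H(g_{j+1})}{g_j}\le\int_{g_{j+1}}^{g_j}\frac{H'(g)}g\,dg.$$
Splitting the range at $\zeta=1$ and $\zeta=n$, we compute
$$\int_0^\infty\frac{\psi'(\zeta)}\zeta\,d\zeta=3+\log n+1=\Lambda.$$
Summation over $j<M$ now gives $M-1\le10\Lambda Q+5nb\log(g_1/g_M)$.

Since $H(g)/\sqrt g$ is nondecreasing, $g_1/g_M\le(V_1/V_M)^2$. By (8) and $wL^2/\eta\le Q^2$,
$$V_1/V_M\le nw^2L^2/V_*\le n(1+4Q)^4.$$
These bounds contradict (10). ∎

## VI. Convergence Analysis

We begin with the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\hat x_i(k)$ be the output of the corrected method (2)–(5). With $B,\sigma,p$ from Lemma 1, put*
$$\varepsilon=\min\Big\{\frac14,\Big(\frac p{60\Lambda BL\sqrt b}\Big)^2\Big\}.$$

(a) *With probability one, there is a finite $k_0$ such that*
$$f(\hat x_i(k))-f^*\le\frac{n\,(4\varepsilon^{-2}+R^2/2)}{\sqrt k}\qquad\text{for all }i\text{ and all }k\ge k_0.$$
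*The time $k_0$ depends on the network and its realization. It depends on the problem only through $L$, and in particular not on the dimension $m$.*

(b) *If the weights are also i.i.d. and doubly stochastic, as in [1], then $E[f(\hat x_i(k))]-f^*=O(1/\sqrt k)$.*

*Proof.* (a) In the run of length $T$, with $T$ large, consider the window of local times
$$(1-2\varepsilon)T+2\le t\le(1-\varepsilon)T.$$
For these times, (5) gives
$$\theta(t)\le\frac1{\varepsilon^2\sqrt T},\qquad\theta(t)-\theta(t-1)\ge\frac{2T^{3/2}}{(T+2-t)^3}\ge\eta:=\frac1{4\varepsilon^3T^{3/2}}.$$
Every good time in the window is thus productive. For this $\eta$ we have $Q=2L\sqrt b\,\varepsilon^{3/2}T$. By the choice of $\varepsilon$, the right side of (10) is at most
$$\frac{p\varepsilon T}{3B}+O(\log T).$$

On the event (6), the window contains $(p\varepsilon+o(1))T$ good times. Keeping the most populated residue class modulo $B+1$ leaves at least $(p\varepsilon/(2B)+o(1))T$ separated ones. Hence (10) holds for all $T$ beyond a threshold determined by the network and $L$. Proposition 1 bounds the final error of each such run by
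$$\frac{n\,(2\varepsilon^{-2}+R^2/4)}{\sqrt T}.$$
The run reported at time $k$ has $T>k/4$, which proves (a).

(b) The window contains at least $(\varepsilon T-3)/(2B)$ deterministic separated times. They are good independently, each with probability $p$. By Hoeffding's inequality, (10) fails with probability at most $e^{-cT}$, for some $c>0$ and all large $T$.

Since $s_i\equiv1$, Lemma 3 with $u=0$ and (8) give $\|x_i(T)\|^2\le nTL^2$ on every sample path. The final error of the run therefore never exceeds $nL(R+L\sqrt{nT})$. The failure event contributes an exponentially small amount to the expectation. ∎

The order $1/\sqrt k$ cannot be improved in a bound that is uniform over problems and dimensions. In sufficiently high dimension, a method that makes $N$ first-order queries has worst-case error of order at least $LR/\sqrt N$ on $L$-Lipschitz convex functions [21]. This applies with $f_1=\dots=f_n$ and $N=O(nk)$. Note also that part (a) uses the randomness only through (6). It holds for every sequence of column stochastic matrices with positive diagonals that satisfies (6), even one chosen in response to the iterates.

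The next result plays the role of the constant stepsize bound of [1]. It makes no probabilistic assumption.

**Theorem 2.** *Let Assumption 1 hold, and let $A(0),\dots,A(T-1)$ be column stochastic with positive diagonals. Suppose that $[B,T-1]$ contains $M\ge1$ separated good times, where $M>2+20nb\log(nM^4)$. Set*
$$Q=\frac M{20\Lambda},\qquad w=\frac{RQ}{L\sqrt{8bT}},\qquad\eta=\frac{L^2bw}{Q^2},\qquad\theta(k)=\eta k.$$
*Then the last iterates of the run (2)–(4) satisfy*
$$f(x_i(T))-f^*\le29\,n\Lambda LR\,\frac{\sqrt{bT}}M\qquad\text{for all }i.$$

*Proof.* These good times are productive, and $Q=L\sqrt{bw/\eta}$. Since $10\Lambda Q=M/2$ and $1+4Q\le M$, condition (10) holds. Proposition 1 bounds the error by $2n\eta T+nR^2/(4w)=nLR\sqrt{2bT}/Q$. ∎

Our last theorem determines how far the classical method can be taken. Call an instance *admissible* if it satisfies Assumptions 1–3 with doubly stochastic weights. The initial estimates are arbitrary. Let $\mathcal E(k)=\max_if(\tilde x_i(k))-f^*$ be the error of method (1), and put $\nu(k)=(k+1)\alpha(k)$.

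**Theorem 3.** *Let $\{\alpha(k)\}$ be deterministic, positive and nonincreasing, with $S(k)\to\infty$.*

(a) *We have $\mathcal E(k)\to0$ almost surely on every admissible instance if and only if*
$$\sup_k\ \nu(k)^2/S(k)<\infty.\tag{11}$$
*If (11) fails, there is an admissible two-agent instance with $\limsup_k\mathcal E(k)=\infty$ almost surely.*

(b) *For $\alpha(k)=1/(k+1)$, we have $\mathcal E(k)=O(1/\log k)$ almost surely on every admissible instance. For every stepsize as above, there is an admissible two-agent instance with $\limsup_k\mathcal E(k)\log k>0$ almost surely.*

*Proof. Upper bounds.* Let $y(t)=\frac1n\sum_ix_i(t)$ and $\xi(t)^2=\sum_i\|x_i(t)-y(t)\|^2$. Unrolling (1) gives
$$\xi(t)\le\|\Phi(t,0)-J\|\,\xi(0)+\sqrt nL\sum_{r<t}\alpha(r)\|\Phi(t,r+1)-J\|.$$
Because the stepsizes are nonincreasing,
$$\sum_{t\le k}\alpha(t)\xi(t)\le\alpha(0)\xi(0)Y(0)+\sqrt nL\sum_{r\le k}\alpha(r)^2Y(r+1).$$

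As in [1], $y(t+1)=y(t)-\frac{\alpha(t)}n\sum_jd_j(t)$. By convexity and Assumption 1, for every $i$,
$$\sum_jd_j(t)'(y(t)-x^*)\ge f(x_i(t))-f^*-3nL\xi(t).$$
We expand $\|y(t+1)-x^*\|^2$, sum over $t\le k$, and apply Jensen's inequality to obtain
$$S(k)\mathcal E(k)\le\frac n2\|y(0)-x^*\|^2+\frac{nL^2}2\sum_{t\le k}\alpha(t)^2+3nL\sum_{t\le k}\alpha(t)\xi(t).$$
Put $\kappa(r)=Y(r+1)/(r+1)^2$, which is almost surely summable by Lemma 2. Since $Y\ge1$, there is an almost surely finite $C$ such that
$$\mathcal E(k)\le\frac C{S(k)}\Big(1+\sum_{r\le k}\nu(r)^2\kappa(r)\Big).$$
Under (11), the right side tends to zero by Kronecker's lemma. For $\nu\equiv1$, it is $O(1/\log k)$.

*Lower bounds.* Take $m=1$, $f_1(x)=|x|-2x$, $f_2(x)=|x|+2x$, zero initial estimates, and $A(k)\in\{I,J\}$. The difference $\delta(k)=x_1(k)-x_2(k)$ is nonnegative and satisfies
$$\delta(k+1)\ge\mathbf 1\{A(k)=I\}\,\delta(k)+2\alpha(k).$$
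Since $f(x)=2|x|$, for $k\ge1$ we have
$$\mathcal E(k)\ge\frac1{S(k)}\sum_{t\le k}\alpha(t)\delta(t)\ge\frac{2\alpha(0)\alpha(1)}{S(k)}.\tag{12}$$
If $A(t)=I$ at $N$ consecutive times in $[0,k-1]$, the sum in (12) is at least $N^2\alpha(k)^2$.

Let $k_1\ge16$ and $k_{j+1}\ge4k_j$ be integers to be chosen below. By Bertrand's postulate, there are primes $P_j\in(k_j/4,k_j/2]$, and they are distinct. Let $\phi_j$ be independent and uniform modulo $P_j$, and put
$$N_j=\lfloor2^{-j-1}P_j\rfloor\ge2^{-j-5}(k_j+1).$$
Set $A(k)=I$ if $(k+\phi_j)\bmod P_j<N_j$ for some $j$, and $A(k)=J$ otherwise.

By the Chinese remainder theorem, adding one to all phases acts as a single cycle on any finite set of coordinates. This map is therefore ergodic on the infinite product, and $\{A(k)\}$ is stationary and ergodic. Also $P(A(0)=J)\ge1-\sum_jN_j/P_j\ge1/2$, so the instance is admissible. Since $k_j\ge2P_j$, the interval $[0,k_j-1]$ always contains $N_j$ consecutive times with $A(t)=I$. Thus, on every sample path,
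$$\mathcal E(k_j)\ge4^{-j-5}\,\nu(k_j)^2/S(k_j).\tag{13}$$

If (11) fails, choose $k_j$ with $\nu(k_j)^2/S(k_j)\ge8^j$. Then $\mathcal E(k_j)\to\infty$, which completes (a).

For (b), if $\nu$ is bounded, then $S(k)=O(\log k)$ and (12) suffices, for instance with $A(k)\equiv J$. Otherwise choose $k_j$ with $\nu(k_j)=\max_{t\le k_j}\nu(t)\ge4^j$. Then $S(k_j)\le\nu(k_j)(1+\log(k_j+1))$, and (13) gives $\mathcal E(k_j)\ge4^{-5}/(1+\log(k_j+1))$. ∎

For $a\ge0$, stepsizes of order $(\log k)^a/k$ satisfy (11) exactly when $a\le1$. Stepsizes of order $k^{-a}$ with $0<a<1$ all violate it, including the square summable ones permitted in [1].

## VII. Conclusions

Independence, mixing and double stochasticity are not needed for distributed convex optimization at the rate $1/\sqrt k$. A corrected subgradient step with a rising tolerance attains this rate almost surely on every connected stationary ergodic network with column stochastic weights and positive diagonals. Even with doubly stochastic weights, the classical method converges on all such networks only for nearly harmonic stepsizes, and its best guaranteed rate is $1/\log k$.

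Some questions remain. Our constants are polynomial in $B$, $1/\sigma$ and $1/p$, but we have not optimized them, and they do not improve on the network dependence known for rapidly mixing networks [3], [9]. We give no tail bound for $k_0$ under ergodicity alone. Weights that are only row stochastic, as in [5], message delays, and noisy function evaluations are not covered.
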